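# COMPRESSED MULTILEVEL CORRECTION METHOD FOR FINITE ELEMENT APPROXIMATIONS OF BOX-CONSTRAINED ELLIPTIC OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the adaptive multilevel correction method for elliptic optimal control, the optimization problem on each level has a coarse state space. Its control still lives on the fine mesh, so every optimization step requires a fine mesh integration. We show that this can be avoided on Lipschitz polytopes in dimension $d=2,3$, provided the coarse mesh resolves the regularization parameter $\alpha\in(0,1]$ (for quasi-uniform meshes on convex domains, $h_0\le c\alpha^{1/4}$). From the current adjoint state and the norm of one residual we construct $O(\alpha^{-d/4}\log^{3+d/2}(2/\alpha))$ shape functions for the control. The construction is linear in the size of the fine mesh, up to powers of $\log(2/\alpha)$. One box-constrained quadratic program in the coefficients of these functions reduces the optimality gap by a fixed small factor, uniformly in $\alpha$, the data, the fine mesh and the active set. Among control spaces chosen from the same information, the exponent $d/4$ is optimal. With exact solves of its subproblems, the resulting adaptive algorithm converges linearly and, for small marking parameters, at optimal rates.

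**Keywords:** Optimal control problems, control constraints, multilevel correction method, coarse control space, adaptive finite element method

**Subject Classification:** 49M25, 65K10, 65N30, 65N55

## 1. Introduction

Pointwise constraints are a basic obstacle for multilevel methods in PDE-constrained optimization. A linear problem can be restricted to a coarse space once and for all. A constrained problem cannot, because a coarse correction moves the active set, which is resolved only on the fine mesh.

This difficulty is visible in the multilevel correction method of Gong, Xie and Yan [11, 12]. On each new mesh their algorithm solves two boundary value problems (BVPs), with solutions $y^*$ and $p^*$. It then solves the control problem with the state space
$$W=V_0+\operatorname{span}\{y^*,p^*\},$$
where $V_0$ is a fixed coarse finite element space. The control is discretized variationally [15], so it is the pointwise truncation of a fine mesh function. It is pointed out in [12, Remarks 3.2 and 3.3] that active sets and load vectors must therefore be computed on the fine mesh, and that the work does not come down to the coarse scale. Each optimization step needs a new pass over the fine mesh, and the standard bound on the number of projected gradient steps is of order $1/\alpha$.

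In this paper we ask how many control unknowns the correction problem really needs. Up to logarithms the answer is $\alpha^{-d/4}$, under the coarse mesh condition (2.3). This is at most a constant times the number of coarse elements. Theorem 4.4 gives the upper bound for an explicit family of shape functions, with no assumption on the active set or the starting point. Proposition 4.5 shows that the family can be assembled at nearly linear cost, after which the optimizer never returns to the fine mesh. Proposition 4.6 gives the lower bound for all control spaces chosen from the same information. Section 5 treats the adaptive algorithm.

For polynomial nonlinearities, the correction problem can be made independent of the fine mesh by precomputing tensors [21]. This does not apply to the projection onto a box. Hyper-reduction methods such as [8] train a sparse quadrature on snapshots and control its error on the training set. For obstacle problems, monotone multigrid methods use truncated basis functions and coarse obstacles [17, 16], and constraint decomposition splits the distance to the obstacle among subspaces [20]. Our shape functions are related to both ideas. For control constraints the closest work is that of Drăgănescu [6] and Drăgănescu and Saraswat [7], who precondition the linear systems of the semismooth Newton method with coarsened inactive sets. We know of no earlier coarse model of the nonlinear problem whose size is independent of the fine mesh and whose reduction factor is independent of $\alpha$ and the active set.

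The construction cuts the distance between the current control and its bounds into logarithmically many slices, and uses one coefficient per slice and spatial cell. The main point is the choice of cells. Uniform cells of diameter $H$ lose a term of order $H^3$ in the relevant inequality, whereas the scale $H\sim\alpha^{1/4}$ requires $H^4$. We recover the missing power by refining where a slice has small one-sided averages along a coordinate line. This costs only a logarithmic factor in the number of cells. The averages are a discrete form of the one-sided minimal function [5], and the subdivision follows Birman and Solomyak [2].

Section 2 introduces the correction problem and its dual. Section 3 constructs the cells. Section 4 formulates and analyzes the compressed correction, and Section 5 proves convergence of the adaptive method. The paper is theoretical: we have not optimized the constants or the logarithms, and we report no experiments.

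Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and use $\|\cdot\|$ also for pairs of functions and for operators. Sobolev seminorms are denoted by $|\cdot|_{m,\omega}$, and $t_+=\max\{t,0\}$. Unless stated otherwise, $C$ and the constants in $\lesssim$ depend only on $\Omega$, the differential operator and shape regularity.

## 2. The optimal control problem and its correction problem

Let $Ly=-\operatorname{div}(A\nabla y)+cy$, where $A\in W^{1,\infty}$ is symmetric and uniformly positive definite and $0\le c\in L^\infty$. Denote the energy norm by $\|\cdot\|_a$ and the solution operator by $S:L^2(\Omega)\to H_0^1(\Omega)$. For $y_d\in L^2(\Omega)$, $0<\alpha\le1$ and constants $u_a<u_b$, consider
$$\min_{u\in U_{ad}}\ \tfrac12\|Su-y_d\|^2+\tfrac\alpha2\|u\|^2,\qquad U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}.\tag{2.1}$$
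With $P$ the projection of $\mathbb R$ onto $[u_a,u_b]$, the solution is characterized by
$$y=Su,\qquad p=S(y-y_d),\qquad u=P(-p/\alpha).$$

For a closed subspace $W\subset H_0^1(\Omega)$, let $\Pi_W$ be the Ritz projection and $S_W=\Pi_WS$. Let $V_0$ be the conforming linear finite element space on a coarse mesh $\mathcal T_0$ of size $h_0$, and put
$$\gamma_0=\max\Big\{h_0,\ \sup_{\|f\|=1}\|(S-S_{V_0})f\|_a\Big\}.$$
For $V_0\subset W\subset W'$, Galerkin orthogonality and duality give
$$\|S_{W'}-S_W\|\le\gamma_0^2,\qquad \|v-\Pi_Wv\|\le\gamma_0\|v-\Pi_Wv\|_a.\tag{2.2}$$
Our coarse mesh condition is
$$\gamma_0^2\le\varepsilon\sqrt\alpha,\tag{2.3}$$
where $\varepsilon\le1/4$ will be small, independently of $\alpha$. On convex domains it holds for $h_0\le c\sqrt\varepsilon\,\alpha^{1/4}$.

We scale by powers of $\sqrt\alpha$, as in [10]. Set $\kappa=\alpha^{-1/2}$, $K=\kappa S$, $K_W=\kappa S_W$ and $w_d=\kappa y_d$. The variables $w$ and $q$ stand for $\kappa y$ and $-p/\alpha$. The *correction problem* in $W$ is
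$$\min_{u\in U_{ad}}J_W(u):=\tfrac12\|K_Wu-w_d\|^2+\tfrac12\|u\|^2.\tag{2.4}$$
Let $u_W$ be its solution, and let $\varphi(q)=\max_{u_a\le z\le u_b}(zq-z^2/2)$, so that $\varphi'=P$. The dual functional on $L^2(\Omega)$ is
$$\Phi(w)=\tfrac12\|w\|^2+\int_\Omega\varphi(q(w)),\qquad q(w)=K_W(w_d-w).$$
Indeed, for all $u$ and $w$,
$$\tfrac12\|K_Wu-w_d\|^2+\tfrac12\|w\|^2+(u,q(w))=\tfrac12\|w_d\|^2+\tfrac12\|K_Wu-w\|^2.\tag{2.5}$$
Thus $J_W(u)+\Phi(w)\ge\frac12\|w_d\|^2$ for $u\in U_{ad}$, with equality at $(u_W,K_Wu_W)$.

Define $\beta(q,\bar q)=\varphi(q)-\varphi(\bar q)-P(\bar q)(q-\bar q)$. Since $P$ is nondecreasing and 1-Lipschitz,
$$|P(q)-P(\bar q)|^2\le2\beta(q,\bar q)\le|q-\bar q|^2.\tag{2.6}$$
The first inequality also shows that $q\mapsto\sqrt{2\beta(q,\bar q)}$ is 1-Lipschitz. For any fixed $\bar q\in L^2(\Omega)$,
$$\Phi(w)=\tfrac12\|w-K_WP(\bar q)\|^2+\int_\Omega\beta(q(w),\bar q)+\text{const}.\tag{2.7}$$
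Taking $\bar q=q(K_Wu_W)$, we see that the dual gap controls both the state and the control:
$$\|w-K_Wu_W\|^2+\|P(q(w))-u_W\|^2\le2\big(\Phi(w)-\min\Phi\big).$$

## 3. Partitions adapted to a density

Jensen's inequality gives $\sum_D(\int_Dv\rho)_+\le\int v_+\rho$ for every partition into cells $D$ and every density $\rho\ge0$. In this section we construct a small partition, depending only on $\rho$, for which an approximate converse holds for all smooth $v$.

Let $Q=(0,m)^d$ with $m\in\{1,2,4,\dots\}$. Let $\rho:Q\to[0,1]$ be measurable and extend it by zero. For $i\in\mathbb Z^d$ put $\omega_i=i+(0,1)^d$ and $\rho_i=\int_{\omega_i}\rho$. For $\omega_i\subset Q$ define
$$\tau_i=\min_n\ \min_{l\in\{1,2,4,\dots,2m\}}\frac1l\Big(1+\sum_{k=0}^{l-1}\rho_{i+kn}\Big),\tag{3.1}$$
where $n$ ranges over the $2d$ signed coordinate vectors. Then $1/(2m)\le\tau_i\le1$. Starting from $\omega_i$, split a cube $D$ into its $2^d$ children whenever $\int_D\rho>\tau_i$. Let $\mathcal D$ be the resulting partition of $Q$.

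**Lemma 3.1.** *We have $\#\mathcal D\lesssim m^d\log^2(2m)$. For all $v\in H^2(Q)$ and $t>0$,*
$$\int_Q(v-t)_+\rho\le\sum_{D\in\mathcal D}\Big(\int_Dv\rho\Big)_++\frac{C\log(2m)}{t}\big(|v|_{2,Q}^2+m^{-2}|v|_{1,Q}^2\big).\tag{3.2}$$

*Proof.* *Step 1: the number of cells.* Fix $\tau>0$, a direction $n$ and a row of unit cubes parallel to $n$. Call an index bad if one of its averages in (3.1) in direction $n$ is less than $\tau$. Moving in direction $n$, repeatedly take the first uncovered bad index and cover it by an interval realizing such an average. These intervals are disjoint and have total length at most $3m$. Hence the bad cubes of the row have mass at most $3m\tau$. Summing over rows and directions, and then over dyadic $\tau$, gives
$$\sum_{\tau_i<\tau}\rho_i\lesssim\tau m^d,\qquad\sum_i\rho_i/\tau_i\lesssim m^d\log(2m).$$
Since $\rho\le1$, every cell in $\omega_i$ has side at least $\tau_i^{1/d}/2$. There are thus $O(\log(2m))$ generations. In each of them at most $\rho_i/\tau_i$ subcubes of $\omega_i$ are split. This proves the bound on $\#\mathcal D$.

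*Step 2: reduction to piecewise affine functions.* By homogeneity we may take $t=3$. Put $E=|v|_{2,Q}^2+m^{-2}|v|_{1,Q}^2$. Applying the extension theorem on the rescaled cube to $v$ minus its mean, we extend $v$ so that it is constant outside $(-m,2m)^d$ and $|v|_{2,\mathbb R^d}^2\lesssim E$.

Let $\pi v$ be the $L^2$ projection onto affine functions on each unit cube, and let $f=\pi v-1$. From $(z-1)_+\le z^2/4$ we get
$$(v-3)_+\le(f-1)_++\tfrac14(v-\pi v)^2,\qquad f\le v+\tfrac14(v-\pi v)^2.$$
As $\int(v-\pi v)^2\lesssim E$, it suffices to prove
$$\sum_{\omega_i\subset Q}L_i\le C\log(2m)E,\qquad L_i:=\sum_{D\subset\omega_i}\Big[\int_D(f-1)_+\rho-\Big(\int_Df\rho\Big)_+\Big].\tag{3.3}$$

Let $f_i$ and $g_i$ be the mean and gradient of $f$ on $\omega_i$, and let $G_i=|g_i|_\infty$. By the Bramble–Hilbert lemma on the concentric cube $3\omega_i$, the numbers $e_i=C|v|_{2,3\omega_i}$ satisfy, for all $n$,
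$$|f_{i+n}-f_i-g_i\cdot n|\le e_i,\qquad|g_{i+n}-g_i|_\infty\le e_i,\qquad\sum_ie_i^2\lesssim E.\tag{3.4}$$

*Step 3: losses and gains.* Call $i$ *cut* if $\omega_i\subset Q$ and $L_i>0$. Call $i\in\mathbb Z^d$ *full* if $f\ge1$ on $\omega_i$. A full cube in $Q$ has $L_i=-\rho_i$, so no index is both cut and full.

A cell $D\subset\omega_i$ of side $r$ can contribute positively to $L_i$ only if $f$ has a zero in $\overline D$. Its contribution is then at most
$$\tau_i(3G_ir-1)_+\lesssim\tau_i\min\{G_ir,\,G_i^2r^2\}.$$
In particular, a cut index satisfies $G_i>1/3$ and $|f_i|\le\frac32G_i$. A hyperplane meets $O(r^{1-d})$ dyadic subcubes of side $r$. Summing over dyadic $r\in[\tau_i^{1/d}/2,1]$ and using $d\le3$, we obtain
$$L_i\lesssim\min\{\log(2m)\,\tau_iG_i^2,\ \tau_i^{1/2}G_i\}.\tag{3.5}$$

*Step 4: a run of cubes next to each cut cube.* Let $i$ be cut, write $G=G_i$, and choose $n$ with $g_i\cdot n=G$. Let $l$ be the least positive integer with
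$$\sum_{k=0}^{l-1}e_{i+kn}>G/4.$$
Since $g_{i+2mn}=0$, (3.4) shows that $l$ exists and $l\le2m$. We call $I_i=\{i+kn:0\le k<l\}$ the run of $i$. For $k<l$, (3.4) gives
$$|g_{i+kn}-g_i|_\infty\le G/4,\qquad f_{i+kn}\ge f_i+\tfrac34kG-\tfrac14G.$$
Therefore, on $\omega_{i+kn}$,
$$f\ge-\tfrac32G+\tfrac34kG-\tfrac14G-\tfrac32\cdot\tfrac54G=\big(\tfrac34k-\tfrac{29}8\big)G.$$
For $k\ge9$ this exceeds $3G>1$. Thus all members of a run after the first nine are full.

Consider the runs with a given direction that contain a given index. Their starting points are cut and all lie in the run that starts first, so there are at most nine of them. Hence every index belongs to at most $18d\le54$ runs.

*Step 5: summation.* Put $E_i=\sum_{j\in I_i}e_j^2$, and let $\Gamma_i$ be the sum of $\rho_j$ over the full $j\in I_i$. The Cauchy–Schwarz inequality gives $G_i^2\le16\,lE_i$. Using in (3.1) the largest power of two not exceeding $l$, we get $\tau_i\le2(10+\Gamma_i)/l$. So
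$$\tau_iG_i^2\le32(10+\Gamma_i)E_i.$$
If $\Gamma_i\le10$, the first bound in (3.5) gives $L_i\lesssim\log(2m)E_i$. Otherwise the second gives $L_i\lesssim(\Gamma_iE_i)^{1/2}$. In both cases
$$L_i\le\Gamma_i/54+C\log(2m)E_i.$$
Summing over cut indices yields
$$\sum_{i\text{ cut}}L_i\le\sum_{j\text{ full}}\rho_j+C\log(2m)E.$$
The full cubes contribute $-\sum_{j\text{ full}}\rho_j$ to (3.3), and all remaining terms are nonpositive. This proves (3.3). □

**Remark 3.2.** The unit cubes alone do not suffice. Take $t=1$ and $v=8(x_1-\frac12)$, and let $\rho$ be the indicator of $\{x_1<1\}$. The left side of (3.2) is $\frac9{16}m^{d-1}$, every unit cube has $\int v\rho=0$, and $E=64m^{d-2}$. The constant would have to be of order $m$.

We now pass to $\Omega$, where global $H^2$ regularity may fail.

**Lemma 3.3.** *Let $0<H\le1/2$ and $t>0$, and let $\chi:\Omega\to[0,t]$ be measurable. There is a partition $\mathcal D$ of $\Omega$ into $O(H^{-d}\log^2(1/H))$ dyadic cubes and one further set such that, for all $g\in L^2(\Omega)$ and $s\in\mathbb R$,*
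$$\int_\Omega(Sg-s-t)_+\chi\le\sum_{D\in\mathcal D}\Big(\int_D(Sg-s)\chi\Big)_++CH^4\log(1/H)\|g\|^2.\tag{3.6}$$

*Proof.* Let $v=Sg$ and $d_\Omega=\operatorname{dist}(\cdot,\partial\Omega)$. On a Lipschitz domain, $S$ maps $L^2$ boundedly into $H^{1+\sigma}$ for $0<\sigma<1/2$ [18]. In the same range, Hardy's inequality $\|d_\Omega^{-\sigma}f\|\lesssim\|f\|_{H^\sigma}$ holds [14, Section 1.4.4]. Hence
$$\|d_\Omega^{-2/5}\nabla v\|\lesssim\|g\|.\tag{3.7}$$

Take the maximal dyadic cubes $Q$ with $3Q\subset\Omega$, and denote their sides by $\ell_Q$. The cubes $2Q$ have bounded overlap, $d_\Omega\simeq\ell_Q$ on $2Q$, and there are $O(\ell^{1-d})$ cubes of side $\ell$. The interior estimate
$$|v|_{2,Q}\lesssim\|g-cv\|_{L^2(2Q)}+\ell_Q^{-1}|v|_{1,2Q}$$
and (3.7) imply
$$\sum_Q\ell_Q^{6/5}\big(|v|_{2,Q}^2+\ell_Q^{-2}|v|_{1,Q}^2\big)\lesssim\|g\|^2.\tag{3.8}$$

If $\ell_Q^{7/10}\ge H$, let $m_Q$ be the least power of two with $m_Q\ge\ell_Q^{7/10}/H$. Rescale $Q$ to $(0,m_Q)^d$ and partition it as in Lemma 3.1, with $\rho=\chi/t$. The number of cells is as claimed, because
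$$\sum_Qm_Q^d\lesssim H^{-d}\sum_{\ell\lesssim1\text{ dyadic}}\ell^{1-3d/10}\lesssim H^{-d}.$$
Apply (3.2) to $v-s$, multiply by $t$ and scale back. The error term on $Q$ is
$$C\log(2m_Q)\,(\ell_Q/m_Q)^4\big(|v|_{2,Q}^2+\ell_Q^{-2}|v|_{1,Q}^2\big).$$
Since $(\ell_Q/m_Q)^4\le H^4\ell_Q^{6/5}$, these terms are summed by (3.8).

The rest of $\Omega$ is a single cell $D_0\subset\{d_\Omega\le CH^{10/7}\}$. Poincaré's inequality in a boundary strip and (3.7) give
$$\|v\|_{L^2(D_0)}\lesssim(H^{10/7})^{7/5}\|g\|=H^2\|g\|.$$
With the constant $z=-s-t/2$ we have $(v-s-t)_+\le z_++(v-t/2)_+$ and $z\le v-s+(-v-t/2)_+$. Thus the error on $D_0$ is at most
$$\int_{D_0}(|v|-t/2)_+\chi\le\tfrac12\|v\|_{L^2(D_0)}^2\lesssim H^4\|g\|^2.\qquad\square$$

## 4. Compressed correction method for optimal control problems

Let $W\subset H_0^1(\Omega)$ be finite dimensional, and let $w^0\in L^2(\Omega)$ be a starting point. Put
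$$q^*=q(w^0),\qquad u^*=P(q^*),\qquad r=w^0-K_Wu^*,\qquad R=\|r\|,$$
and let $\Delta=\Phi(w^0)-\min\Phi$ be the initial gap. In the multilevel correction method, $w^0$ is the scaled previous state. Then $q^*=-p^*/\alpha$, because $p^*\in W$, and $u^*$ is the initial guess used in the experiments of [12].

If $R=0$, then $u^*=u_W$, and we return $\tilde u=u^*$ and $w^+=w^0$. Otherwise we proceed as follows, with $\Lambda=\log(1/(\varepsilon\alpha))$.

**Algorithm 4.1.** *A compressed correction step.*

(1) Set $s_0=0$ and $s_j=\sqrt{\varepsilon\alpha}\,R(1+\varepsilon)^{j-1}$ for $j\ge1$. Let $\nu$ be the least index with $s_\nu\ge\kappa R/\varepsilon$. Define
$$u_j^\pm=P(q^*\pm s_j),\qquad\chi_j^\pm=u_{j+1}^\pm-u_j^\pm.$$

(2) For each sign and each $0\le j<\nu$, construct the partition $\mathcal D_j^\pm$ of Lemma 3.3 with
$$\chi=|\chi_j^\pm|,\qquad t=t_j:=s_{j+1}-s_j,\qquad H=(\varepsilon^2\alpha/\Lambda^2)^{1/4}.$$
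For $i=(\pm,j,D)$ with $D\in\mathcal D_j^\pm$, set $\phi_i=\chi_j^\pm1_D$ and $b_i=(u_j^\pm,\phi_i)$. Discard the zero functions, and let $M$ be the number that remain.

(3) With
$$u(\xi)=u^*+\sum_i\xi_i\phi_i,\qquad \mathcal C(\xi)=\tfrac12\|u^*\|^2+\sum_i\big(b_i\xi_i+\tfrac12\|\phi_i\|^2\xi_i^2\big),$$
find the solution $\tilde\xi$ of
$$\min_{\xi\in[0,1]^M}J_c(\xi):=\tfrac12\|K_Wu(\xi)-w_d\|^2+\mathcal C(\xi).\tag{4.1}$$

(4) Return $\tilde u=u(\tilde\xi)$ and $w^+=w^0+\lambda(K_W\tilde u-w^0)$, where $\lambda=1/(1+5\varepsilon)$.

**Remark 4.2.** Problem (4.1) is again a strictly convex, box-constrained control problem with state space $W$. It has $M$ scalar controls and a diagonal control cost. The nonnegative shape functions sum to at most $u_b-u^*$, and the nonpositive ones to at least $u_a-u^*$. Hence every $u(\xi)$ belongs to $U_{ad}$. The shape functions depend on $y_d$ and $w^0$ only through $q^*$ and $R$.

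To compare (4.1) with (2.4), define for $\delta\in L^2(\Omega)$
$$B(\delta)=\int_\Omega\beta(q^*+\delta,q^*),$$
$$B_c(\delta)=\sum_i\max_{0\le\xi_i\le1}\Big[\xi_i(\phi_i,q^*+\delta)-b_i\xi_i-\tfrac12\|\phi_i\|^2\xi_i^2\Big].$$
Both functionals are convex and nonnegative.

**Lemma 4.3.** *We have $B_c(\delta)\le B(\delta)\le\frac12\|\delta\|^2$. If $\varepsilon$ is sufficiently small and $\|K-K_W\|\le\varepsilon$, then for $\|g\|\le R$,*
$$\lambda^{-1}B(\lambda K_Wg)\le B_c(K_Wg)+C\varepsilon\big(\|g\|^2+\alpha R^2\big).\tag{4.2}$$

*Proof.* Write $q=q^*+\delta$. By the definition of $\varphi$,
$$\beta(q,q^*)=\int_{u^*}^{u_b}(q-z)_+\,dz+\int_{u_a}^{u^*}(z-q)_+\,dz.\tag{4.3}$$
The bracket in the definition of $B_c$ equals the oriented integral
$$\int_D\int_{u_j^\pm}^{u_j^\pm+\xi_i\chi_j^\pm}(q-z)\,dz\,dx.$$
These regions of integration are disjoint for different $i$. Thus $B_c\le B$, and (2.6) gives $B\le\frac12\|\cdot\|^2$.

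If $z$ lies strictly between $u_j^\pm$ and $u_{j+1}^\pm$, then $s_j<\pm(z-q^*)<s_{j+1}$. Restricting $\xi_i$ to $\{0,1\}$ therefore gives
$$B_c(\delta)\ge\sum_{\pm,\,j<\nu}\ \sum_{D\in\mathcal D_j^\pm}\Big(\int_D(\pm\delta-s_{j+1})|\chi_j^\pm|\Big)_+.\tag{4.4}$$
If $\|\delta\|_\infty\le s_\nu$, only $z\in[u_\nu^-,u_\nu^+]$ contributes to (4.3), so that
$$B(\delta)\le\sum_{\pm,\,j<\nu}\int_\Omega(\pm\delta-s_j)_+|\chi_j^\pm|.\tag{4.5}$$

For $F\in\{B,B_c\}$ and $\mu>0$, write $F^{[\mu]}(f)=\mu F(f/\mu)$. By convexity and $0\le F\le\frac12\|\cdot\|^2$, this is nonincreasing in $\mu$, and
$$F^{[\mu+\varepsilon]}(f+e)\le F^{[\mu]}(f)+\frac{\|e\|^2}{2\varepsilon}.\tag{4.6}$$

Let $v=Kg/(1+\varepsilon)$. Since $d\le3$, the operator $S$ is bounded from $L^2$ to $L^\infty$ [13, Theorem 8.16]. Hence $\|v\|_\infty\le C\kappa R\le s_\nu$ for small $\varepsilon$. We have $s_{j+1}+t_j=(1+2\varepsilon)s_j$ for $j\ge1$, while $s_1+t_0=2s_1$ and $|\chi_0^\pm|\le s_1$. By (4.5), Lemma 3.3 and (4.4), in this order,
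$$\begin{aligned}
B^{[1+2\varepsilon]}(v)&\le\sum_{\pm,\,j<\nu}\int_\Omega(\pm v-s_{j+1}-t_j)_+|\chi_j^\pm|+4s_1^2|\Omega|\\
&\le B_c(v)+C\nu H^4\log(1/H)\,\kappa^2\|g\|^2+4s_1^2|\Omega|\\
&\le B_c(v)+C\varepsilon\big(\|g\|^2+\alpha R^2\big).
\end{aligned}$$
The last step uses $\nu\lesssim\Lambda/\varepsilon$ and $\log(1/H)\lesssim\Lambda$. With $\mu=(1+\varepsilon)(1+2\varepsilon)$, multiplication by $1+\varepsilon$ gives
$$B^{[\mu]}(Kg)\le B_c^{[1+\varepsilon]}(Kg)+C\varepsilon\big(\|g\|^2+\alpha R^2\big).$$
Finally, $\mu+\varepsilon\le1+5\varepsilon$ and $\|(K-K_W)g\|\le\varepsilon\|g\|$. So (4.6) yields
$$B^{[1+5\varepsilon]}(K_Wg)\le B^{[\mu]}(Kg)+\tfrac\varepsilon2\|g\|^2,\qquad B_c^{[1+\varepsilon]}(Kg)\le B_c(K_Wg)+\tfrac\varepsilon2\|g\|^2.$$
The last three inequalities prove (4.2). □

We can now prove the main result.

**Theorem 4.4.** *There are $\varepsilon_0,C_1>0$, depending only on $\Omega$ and $L$, with the following property. Let $0<\alpha\le1$, $0<\varepsilon\le\varepsilon_0$ and $\|S-S_W\|\le\varepsilon\sqrt\alpha$. Then, for all $y_d$, $u_a<u_b$ and $w^0$, Algorithm 4.1 satisfies*
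$$M\lesssim\overline M:=\varepsilon^{-1-d/2}\alpha^{-d/4}\Lambda^{3+d/2},\tag{4.7}$$
$$\Phi(w^+)-\min\Phi\le C_1\varepsilon\Delta,\tag{4.8}$$
$$J_W(\tilde u)-J_W(u_W)\le C_1\varepsilon\Delta.\tag{4.9}$$
*Under (2.3), the assumption on $W$ holds whenever $W\supset V_0$, and $\overline M\lesssim\varepsilon^{-1}\Lambda^{3+d/2}\,\#\mathcal T_0$.*

*Proof.* Lemma 3.3 gives $M\lesssim\nu H^{-d}\Lambda^2$, which is (4.7). The final assertion follows from (2.2) and
$$\#\mathcal T_0\gtrsim h_0^{-d}\ge(\varepsilon^2\alpha)^{-d/4}.$$

The dual functional of (4.1) is
$$\Phi_c(w)=\tfrac12\|w\|^2+\max_{\xi\in[0,1]^M}\big[(u(\xi),q(w))-\mathcal C(\xi)\big].$$
By (2.5), $J_c(\xi)+\Phi_c(w)\ge\frac12\|w_d\|^2$. The optimality condition for (4.1) says that $\tilde\xi$ attains the maximum above when $w=K_W\tilde u$. Equality therefore holds at $(\tilde\xi,K_W\tilde u)$. In particular $K_W\tilde u$ minimizes $\Phi_c$, and
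$$\min J_c+\min\Phi_c=J_W(u_W)+\min\Phi.\tag{4.10}$$

Since $q(w^0-g)=q^*+K_Wg$, the definitions give
$$\begin{aligned}
\Phi(w^0-g)-\Phi(w^0)&=-(r,g)+\tfrac12\|g\|^2+B(K_Wg),\\
\Phi_c(w^0-g)-\Phi(w^0)&=-(r,g)+\tfrac12\|g\|^2+B_c(K_Wg).
\end{aligned}\tag{4.11}$$
Put $\tilde g=w^0-K_W\tilde u$ and $\Delta_c=\Phi(w^0)-\min\Phi_c$. From $B_c\le B$ we get $\Delta\le\Delta_c$. Strong convexity and $B_c\ge0=B_c(0)$ give
$$\tfrac12\|\tilde g\|^2\le\Delta_c\le(r,\tilde g)-\tfrac12\|\tilde g\|^2,$$
so $\|\tilde g\|\le R$. The gradient of $\Phi$ equals $r$ at $w^0$ and has Lipschitz constant at most $1+\|K_W\|^2\lesssim1/\alpha$. Hence $\alpha R^2\lesssim\Delta\le\Delta_c$.

Now $w^+=w^0-\lambda\tilde g$. By (4.11) and (4.2),
$$\begin{aligned}
\lambda^{-1}\big(\Phi(w^+)-\Phi(w^0)\big)&=-(r,\tilde g)+\tfrac\lambda2\|\tilde g\|^2+\lambda^{-1}B(\lambda K_W\tilde g)\\
&\le-\Delta_c+C\varepsilon\Delta_c.
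\end{aligned}$$
For small $\varepsilon$, and with a larger $C$, it follows that
$$-\Delta\le\Phi(w^+)-\Phi(w^0)\le-(1-C\varepsilon)\Delta_c\le-(1-C\varepsilon)\Delta.$$
This proves (4.8), and also $\Delta_c-\Delta\lesssim\varepsilon\Delta$.

The inequality $B_c\le B$ says that $(u(\xi),q)-\mathcal C(\xi)\le\int\varphi(q)$ for all $\xi$ and $q$. The choice $q=u(\xi)$ gives $\frac12\|u(\xi)\|^2\le\mathcal C(\xi)$. Together with (4.10),
$$J_W(\tilde u)-J_W(u_W)\le\min J_c-J_W(u_W)=\Delta_c-\Delta,$$
which proves (4.9). □

Next we count arithmetic operations. The finite element load vector of $y_d$ is taken as given.

**Proposition 4.5.** *Let $V_h$ be the linear finite element space on a shape regular refinement of $\mathcal T_0$ with $N$ elements. Let $w^0,y^*,p^*\in V_h$ and $W=V_0+\operatorname{span}\{y^*,p^*\}$. Then (4.1) can be assembled exactly in*
$$O(\varepsilon^{-1}\Lambda^2N+\overline M)$$
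*operations. Afterwards, an evaluation of $\nabla J_c$ takes two solves with the stiffness matrix of $W$ and $O(\varepsilon^{-1}\Lambda\,\#\mathcal T_0+M)$ further operations.*

*Proof.* The matrices of $W$, the load of $u^*$ and the number $R$ cost $O(N)$ operations and one solve in $W$. We count a solve in $W$, here and below, as a linear-cost multigrid solve, as in [12].

By shape regularity, a cube meets $O(1)$ elements whose diameter exceeds its side. An element meets $O(1)$ disjoint cubes whose sides are at least its diameter. Hence $k$ disjoint cubes form $O(N+k)$ intersecting pairs with the fine elements.

Fix a slice $\chi_j^\pm$. Its cubes and their ancestors form a dyadic tree of depth $O(\Lambda)$ with $O(H^{-d}\Lambda^2)$ nodes. Pass the lists of intersecting elements down this tree. On each intersection the required integrands are polynomials of degree at most two on $O(1)$ polytopes, because $q^*$ is affine on each element. The numbers (3.1) cost $O(\Lambda)$ each, using partial sums along rows. Integrals over $D_0$ are obtained by subtraction. One slice therefore costs $O(\Lambda N+H^{-d}\Lambda^2)$, and there are $2\nu\lesssim\Lambda/\varepsilon$ slices.

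Apply the same intersection count to $\mathcal T_0$. It shows that the matrix of products of the $\phi_i$ with the coarse nodal functions, $y^*$ and $p^*$ has $O(\nu\,\#\mathcal T_0+M)$ nonzero entries. This gives the second claim. □

Without the convention on solves, the assembly bound holds up to that single solve in $W$. We make no claim on the number of iterations needed for (4.1). Whatever that number is, it no longer multiplies $N$.

The next result shows that (4.9) cannot hold with fewer than $c\alpha^{-d/4}$ control unknowns if the control space is chosen from $W$, $q^*$ and $R$ alone. Let $n(\alpha)$ be the number of Dirichlet eigenvalues of $L$ not exceeding $\kappa/2$. By Weyl's law, $n(\alpha)\gtrsim\alpha^{-d/4}$ for small $\alpha$.

**Proposition 4.6.** *Let $u_a<0<u_b$, and let $W\subset H_0^1\cap L^\infty$ be finite dimensional with $\|S-S_W\|\le\sqrt\alpha$. For every sufficiently small $R>0$ and every subspace $U\subset L^2(\Omega)$ with $\dim U<n(\alpha)$, there are $y_d$ and $w^0$ such that $q^*=0$, $\|r\|=R$ and*
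$$J_W(v)-J_W(u_W)\ge\tfrac12\Delta>0\qquad\forall v\in U\cap U_{ad}.$$

*Proof.* Since $K_W\ge K-I$, the min-max principle shows that $K_W$ has at least $n(\alpha)$ eigenvalues $\ge1$. Let $X\subset W$ be the span of the corresponding eigenfunctions, and choose $0\ne z\in X\cap U^\perp$. Set
$$w^0=w_d=K_Wz+K_W^{-1}z,$$
with the inverse taken on $X$, and normalize $z$ so that $\|w_d\|=R$. Then $q^*=u^*=0$ and $r=w_d$.

As $\|z\|\le R$, we have $z\in U_{ad}$ for small $R$, uniformly in $U$. Since $q(K_Wz)=z$, it follows that $u_W=z$. Hence
$$\Delta=\tfrac12\|K_W^{-1}z\|^2+\tfrac12\|z\|^2\le\|z\|^2.$$
For $v\in U\cap U_{ad}$, strong convexity gives $J_W(v)-J_W(z)\ge\frac12\|v-z\|^2\ge\frac12\|z\|^2$. □

## 5. Convergence of the compressed adaptive multilevel correction method

In this section we show that one compressed step per mesh is enough. We use newest vertex bisection with an admissible initial labelling, bisecting each marked element once. In one refinement step, closure included, each element has at most $C_{ch}$ children [9]. The marked sets satisfy [1, 19]
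$$\#\mathcal T_k-\#\mathcal T_0\le C_{cl}\sum_{j<k}\#\mathcal M_j.\tag{5.1}$$
Constants may now also depend on $C_{ch}$. We write $V_k$, $\Pi_k$, $S_k$ and $K_k$ for the space and operators on $\mathcal T_k$.

For $\mathcal U\subset\mathcal T$ and $h_T=|T|^{1/d}$, define
$$\eta_{\mathcal T}^2(f,v;\mathcal U)=\sum_{T\in\mathcal U}\Big(h_T^2\|f-Lv\|_{L^2(T)}^2+h_T\|[A\nabla v]\cdot n\|_{L^2(\partial T\cap\Omega)}^2\Big).$$
We omit $\mathcal U$ when $\mathcal U=\mathcal T$. The estimator is a seminorm in $(f,v)$. The standard residual estimates [4] give $\eta_{\mathcal T}(0,v)\lesssim\|v\|_a$ for discrete $v$, and
$$\|(S-S_{\mathcal T})f\|_a\lesssim\eta_{\mathcal T}(f,S_{\mathcal T}f)\lesssim\|(S-S_{\mathcal T})f\|_a+h_0\|f\|\lesssim\gamma_0\|f\|.\tag{5.2}$$

**Algorithm 5.1.** *A compressed adaptive multilevel correction method.*

(1) Solve the control problem with state space $W_0=V_0$, obtaining $(u_0,y_0,p_0)$. Set $\mathcal T_1=\mathcal T_0$ and $k=1$.

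(2) Solve the two BVPs $y_k^*=S_ku_{k-1}$ and $p_k^*=S_k(y_{k-1}-y_d)$.

(3) Apply Algorithm 4.1 with $W_k=V_0+\operatorname{span}\{y_k^*,p_k^*\}$ and $w^0=\kappa y_{k-1}$. Set
$$y_k=w^+/\kappa,\qquad p_k=S_{W_k}(y_k-y_d),\qquad u_k=P(-p_k/\alpha).$$

(4) With
$$\eta_k^2(\mathcal U)=\eta_{\mathcal T_k}^2(u_{k-1},y_k^*;\mathcal U)+\alpha^{-1}\eta_{\mathcal T_k}^2(y_{k-1}-y_d,p_k^*;\mathcal U),$$
choose $\mathcal M_k\subset\mathcal T_k$ of minimal cardinality such that $\eta_k^2(\mathcal M_k)\ge\theta\eta_k^2$. Refine to obtain $\mathcal T_{k+1}$, increase $k$ and go to (2).

The BVPs and (4.1) are solved exactly. Apart from the compression, the algorithm differs from [12, Algorithm 3.1] in its indicators, which belong to the two BVPs and carry the weight $1/\alpha$. Let $(u,y,p)$ solve (2.1), and set
$$e_k^2=\|y-y_k\|^2+\alpha\|u-u_k\|^2,\qquad Z_k^2=\|y-\Pi_ky\|^2+\alpha^{-1}\|p-\Pi_kp\|^2.$$

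**Theorem 5.2.** *Assume (2.3) with $\varepsilon$ sufficiently small, independently of $\alpha$. For any nested spaces $V_0\subset V_1\subset\cdots$, the iterates of steps (1)–(3) satisfy*
$$e_k\le4\sum_{j=0}^k\vartheta^{k-j}Z_j,\qquad\vartheta=C\sqrt\varepsilon.\tag{5.3}$$

*Proof.* Let $(\bar w,\bar q)=(\kappa y,-p/\alpha)$ and $(w_k,q_k)=(\kappa y_k,-p_k/\alpha)$. Define
$$\mathcal E(w,q)=\Big(\|w-\bar w\|^2+2\int_\Omega\beta(q,\bar q)\Big)^{1/2},\qquad\mathcal E_k=\mathcal E(w_k,q_k).$$
By (2.6), $\mathcal E$ is 1-Lipschitz on $L^2\times L^2$ and $\kappa e_k\le\mathcal E_k$. Put
$$\zeta_k=(I-\Pi_k)(\bar w,\bar q),\qquad\sigma_k=(I-\Pi_{W_k})(\bar w,\bar q),$$
and denote their components by superscripts $w$ and $q$. Then $\|\zeta_k\|=\kappa Z_k$.

Since $y_k^*,p_k^*\in W_k$, the operator $K_k-K_{W_k}$ annihilates $u_{k-1}$ and $w_d-w_{k-1}$. Thus
$$\sigma_k-\zeta_k=(K_k-K_{W_k})(u-u_{k-1},\,w_{k-1}-\bar w),$$
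and (2.2)–(2.3) give
$$\|\sigma_k\|\le\|\zeta_k\|+\varepsilon\mathcal E_{k-1}.\tag{5.4}$$

By (2.7), the dual functional for $W_k$ is $\frac12\Psi_k^2$ plus a constant, where
$$\Psi_k(w)=\mathcal E\big(w+\sigma_k^w,\ K_{W_k}(w_d-w)\big).$$
Moreover,
$$\min\Psi_k\le\Psi_k(\bar w)=\mathcal E(\bar w+\sigma_k^w,\bar q-\sigma_k^q)\le\|\sigma_k\|.$$
Therefore (4.8) implies
$$\mathcal E_k\le\Psi_k(w_k)+\|\sigma_k\|\le2\|\sigma_k\|+\sqrt{C_1\varepsilon}\,\Psi_k(w_{k-1}).\tag{5.5}$$

To bound the last term, note that $K_{W_k}(w_d-w_{k-1})=K_k(w_d-w_{k-1})$. This function differs from $q_{k-1}$ by
$$(K_k-K_{W_{k-1}})(w_d-w_{k-1})=\sigma_{k-1}^q-\zeta_k^q+(K_k-K_{W_{k-1}})(\bar w-w_{k-1}).$$
With $X_k=\mathcal E_k+\|\sigma_k\|$, the Lipschitz property and (5.4) give
$$\Psi_k(w_{k-1})\le(1+\varepsilon)\mathcal E_{k-1}+\|\sigma_k\|+\|\sigma_{k-1}\|+\|\zeta_k\|\le2X_{k-1}+2\|\zeta_k\|.$$
Combining this with (5.4) and (5.5), we obtain, for small $\varepsilon$,
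$$X_k\le4\|\zeta_k\|+C\sqrt\varepsilon\,X_{k-1}.$$
Since $w_0$ minimizes $\Psi_0$ and $\sigma_0=\zeta_0$, we have $X_0\le3\|\zeta_0\|$. Induction proves (5.3). □

**Remark 5.3.** If $V_k=V_h$ for all $k\ge1$, the proof applies with the variationally discretized solution in $V_h$ in place of $(u,y,p)$. Then $Z_j=0$ for $j\ge1$. Steps (2) and (3) thus form a two-level solver whose error decays like $\vartheta^k$, independently of $h$, $\alpha$ and the active set.

For the adaptive meshes we need to know that one refinement cannot reduce the estimator too much. The following elementary fact takes the place of assumption (4.27) in [12].

**Lemma 5.4.** *For $f\in L^2(\Omega)$ we have $\eta_{\mathcal T_k}(f,S_kf)\lesssim\eta_{\mathcal T_{k+1}}(f,S_{k+1}f)$.*

*Proof.* Let $v=S_{k+1}f$, and let $I_k$ be nodal interpolation on $\mathcal T_k$. The local sizes of the two meshes are comparable, and $S_kf=\Pi_kv$. Hence
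$$\eta_{\mathcal T_k}(f,S_kf)\lesssim\eta_{\mathcal T_{k+1}}(f,S_kf)\lesssim\eta_{\mathcal T_{k+1}}(f,v)+\|v-I_kv\|_a.$$
On $T\in\mathcal T_k$, the gradients of $v$ on the boundedly many children differ by at most the sum of the gradient jumps inside $T$. Subtracting one affine piece of $v$ and using the $W^{1,\infty}$ stability of $I_k$, we get
$$|v-I_kv|_{1,T}^2\lesssim h_T\sum_F\|[\nabla v]\|_{L^2(F)}^2,$$
where $F$ ranges over the fine faces interior to $T$. The jump $[\nabla v]$ is normal to $F$ and $A$ is continuous, so $|[\nabla v]|\lesssim|[A\nabla v]\cdot n|$. Summing over $T$ completes the proof. □

We measure approximability by the estimator of the Ritz projections of the exact solution:
$$\mu_{\mathcal T}^2(\mathcal U)=\eta_{\mathcal T}^2(u,\Pi_{\mathcal T}y;\mathcal U)+\alpha^{-1}\eta_{\mathcal T}^2(y-y_d,\Pi_{\mathcal T}p;\mathcal U).$$
The quantity $\mu_{\mathcal T}$ is equivalent to their weighted energy error plus oscillation [4]. For $s>0$ put
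$$\mathcal A_s=\sup_{N\in\mathbb N_0}\ (N+1)^s\min_{\#\mathcal T-\#\mathcal T_0\le N}\mu_{\mathcal T},$$
where $\mathcal T$ ranges over the conforming bisection refinements of $\mathcal T_0$. Write $\mu_k=\mu_{\mathcal T_k}$.

The estimator $\mu$ belongs to two uncoupled linear BVPs with fixed data. We use two known facts about such problems ([4] and [3, Section 4]).

(a) If $\mu_k^2(\mathcal M_k)\ge\theta'\mu_k^2$ for all $k\ge1$ and some $\theta'>0$, then $\mu_{k+l}\le C\varrho^l\mu_k$, where $C$ and $\varrho<1$ depend on $\theta'$.

(b) There is $\theta_*\in(0,1)$, independent of the data, with the following property. If $\theta'<\theta_*$ and $\mathcal A_s<\infty$, every $\mathcal T$ with $\mu_{\mathcal T}>0$ has a subset $\mathcal U$ such that $\mu_{\mathcal T}^2(\mathcal U)\ge\theta'\mu_{\mathcal T}^2$ and $\#\mathcal U\le C(\theta',s)(\mathcal A_s/\mu_{\mathcal T})^{1/s}$.

**Theorem 5.5.** *Let $0<\theta<1$. Assume (2.3) with $\varepsilon$ sufficiently small, depending on $\theta$ but not on $\alpha$, $y_d$, $u_a$ or $u_b$. Then Algorithm 5.1 satisfies, for $k\ge1$ and $l\ge0$,*
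$$e_k\lesssim\gamma_0\eta_k,\qquad\|y-y_k^*\|_a+\kappa\|p-p_k^*\|_a\lesssim(1+\kappa\gamma_0)\eta_k,\tag{5.6}$$
$$\eta_{k+l}\le C\varrho^l\eta_k,\tag{5.7}$$
*where $C$ and $\varrho<1$ depend on $\theta$ but not on $\alpha$ or the data. If also $\theta<\theta_*/2$ and $\mathcal A_s<\infty$, then*
$$\eta_k\le C\mathcal A_s\Big(\sum_{j=1}^k(\#\mathcal T_j-\#\mathcal T_0+1)\Big)^{-s},\tag{5.8}$$
*where $C$ depends in addition on $s$ and $C_{cl}$.*

*Proof.* Lemma 5.4 gives $\mu_j\le C_2\mu_{j+1}$, while (2.2) and (5.2) give $Z_j\lesssim\gamma_0\mu_j$. If $C_2\vartheta\le1/2$, Theorem 5.2 therefore yields $e_k\lesssim\gamma_0\mu_k$.

Apply (5.2) to $u-u_{k-1}$ and $y-y_{k-1}$. By the seminorm property, for every $\mathcal U\subset\mathcal T_k$,
$$|\eta_k(\mathcal U)-\mu_k(\mathcal U)|\lesssim\kappa\gamma_0e_{k-1}\lesssim\kappa\gamma_0^2\mu_k\le\varepsilon\mu_k.\tag{5.9}$$
In particular $\eta_k\simeq\mu_k$ for small $\varepsilon$. The energy error in (5.6) is at most $C(\mu_k+\kappa e_{k-1})$, by (5.2) and the stability of $S_k$. This proves (5.6).

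For $\varepsilon$ small in terms of $\theta$, (5.9) has two further consequences. First, $\mu_k^2(\mathcal M_k)\ge\frac\theta2\mu_k^2$, so (a) gives (5.7). Second, every set with $\mu_k^2(\mathcal U)\ge2\theta\mu_k^2$ satisfies the marking criterion in step (4).

To prove (5.8) we may assume $\mu_k>0$, so that $\mu_j>0$ for $j\le k$ by (a). Minimality of $\mathcal M_j$ and (b) give $\#\mathcal M_j\le C(\mathcal A_s/\mu_j)^{1/s}$. Also $\mu_j\le C\mu_1\le C\mathcal A_s$. Using (5.1) and summing a geometric series by means of (a), we get
$$\#\mathcal T_j-\#\mathcal T_0+1\le C(\mathcal A_s/\mu_j)^{1/s}\le C\varrho^{(k-j)/s}(\mathcal A_s/\mu_k)^{1/s}.$$
Summation over $j\le k$ proves (5.8). □

## References

[1] P. Binev, W. Dahmen and R. DeVore, Adaptive finite element methods with convergence rates, Numer. Math., 97 (2004), pp. 219-268.

[2] M.Sh. Birman and M.Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, Math. USSR-Sb., 2 (1967), pp. 295-317.

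[3] C. Carstensen, M. Feischl, M. Page and D. Praetorius, Axioms of adaptivity, Comput. Math. Appl., 67 (2014), pp. 1195-1253.

[4] J.M. Cascón, C. Kreuzer, R.H. Nochetto and K.G. Siebert, Quasi-optimal convergence rate for an adaptive finite element method, SIAM J. Numer. Anal., 46 (2008), pp. 2524-2550.

[5] D. Cruz-Uribe, C.J. Neugebauer and V. Olesen, The one-sided minimal operator and the one-sided reverse Hölder inequality, Studia Math., 116 (1995), pp. 255-270.

[6] A. Drăgănescu, Multigrid preconditioning of linear systems for semismooth Newton methods applied to optimization problems constrained by smoothing operators, arXiv:1106.0090.

[7] A. Drăgănescu and J. Saraswat, Optimal-order preconditioners for linear systems arising in the semismooth Newton solution of a class of control-constrained problems, arXiv:1411.6065.

[8] C. Farhat, P. Avery, T. Chapman and J. Cortial, Dimensional reduction of nonlinear finite element dynamic models with finite rotations and energy-based mesh sampling and weighting for computational efficiency, Internat. J. Numer. Methods Engrg., 98 (2014), pp. 625-662.

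[9] D. Gallistl, M. Schedensack and R. Stevenson, A remark on newest vertex bisection in any space dimension, Comput. Methods Appl. Math., 14 (2014), pp. 317-320.

[10] F. Gaspoz, C. Kreuzer, A. Veeser and W. Wollner, Quasi-best approximation in optimization with PDE constraints, arXiv:1904.07049.

[11] W. Gong, H. Xie and N. Yan, A multilevel correction method for optimal controls of elliptic equation, SIAM J. Sci. Comput., 37 (2015), pp. A2198-A2221.

[12] W. Gong, H. Xie and N. Yan, Adaptive multilevel correction method for finite element approximations of elliptic optimal control problems, version of September 27, 2016.

[13] D. Gilbarg and N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, Springer, Berlin, 2001.

[14] P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, Boston, 1985.

[15] M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, Comput. Optim. Appl., 30 (2005), pp. 45-61.

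[16] M. Kočvara and S. Mohammed, A first-order multigrid method for bound-constrained convex optimization, arXiv:1602.03771.

[17] R. Kornhuber, Monotone multigrid methods for elliptic variational inequalities I, Numer. Math., 69 (1994), pp. 167-184.

[18] G. Savaré, Regularity results for elliptic equations in Lipschitz domains, J. Funct. Anal., 152 (1998), pp. 176-201.

[19] R. Stevenson, The completion of locally refined simplicial partitions created by bisection, Math. Comp., 77 (2008), pp. 227-241.

[20] X.-C. Tai, Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities, Numer. Math., 93 (2003), pp. 755-786.

[21] N. Zhang, F. Xu and H. Xie, An efficient multigrid method for ground state solution of Bose-Einstein condensates, Int. J. Numer. Anal. Model., 16 (2019), pp. 789-803.
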